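\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\neval}{n_{\sf eval}}
\newcommand{\nlog}{n_{\sf log}}
\newcommand{\ndrift}{n_{\sf drift}}
\newcommand{\npac}{n_{\sf PAC}}
\newcommand{\nher}{n_{\sf her}}

\title{A Combinatorial Dimension for Agnostic Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For agnostic contextual bandits with $K$ actions and a policy class of graph dimension $g$, the standard bounds place the sample complexity between $(K+g)/\epsilon^2$ and $Kg/\epsilon^2$. We ask which combinatorial parameter of the class determines it. We introduce the \emph{stacking dimension} $D$, the largest value of $Nd^3/m^2$ such that some $m$ contexts carry $N$ disjoint shattered sets of $d$ context--action pairs each. For every policy class and all small $\epsilon$, four tasks have sample complexity $D/\epsilon^2$ up to logarithmic factors: evaluating all policies, learning from logged data, learning under drifting rewards, and proper PAC learning of the hardest subclass. A scale-sensitive version of $D$ covers larger $\epsilon$. We also show that a subclass can be quadratically harder to learn properly than the class that contains it. Hence no parameter that is monotone under inclusion characterizes proper PAC learning, and $D$ is essentially the smallest such parameter that bounds it from above.
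\end{abstract}

\section{Introduction}

We study how the sample complexity of a contextual bandit problem depends on its policy class. Let $\X$ be a countable\footnote{Countability only serves to avoid questions of measurability. No bound depends on $|\X|$.} set of contexts, $\A$ a finite set of actions, and $\Pi$ a set of at least two policies $\pi:\X\to\A$. In round $t$ a context $x_t$ is drawn from an unknown distribution $\nu$. The learner plays an action $a_t$ and sees a reward $y_t\in[0,1]$, drawn from an unknown distribution that depends on $(x_t,a_t)$ and has mean $f(x_t,a_t)$. A map $h:\X\to\A$ has value $V(h)=\E_{x\sim\nu}[f(x,h(x))]$. The setting is \emph{agnostic}: $f$ is arbitrary.

We identify a policy with its graph $\{(x,\pi(x)):x\in\X\}$, so that $\Pi$ is a family of sets of context--action pairs. A set $U$ of pairs is \emph{shattered} if every subset of $U$ equals $\pi\cap U$ for some $\pi\in\Pi$. The largest size of a shattered set is the graph dimension $g$ \cite{natarajan}, which we assume to be finite. Let $K=\max_x|\{\pi(x):\pi\in\Pi\}|$.

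Finding an $\epsilon$-optimal policy takes $\Omega((K+g)/\epsilon^2)$ rounds, and uniform exploration finds one in $\widetilde O(Kg/\epsilon^2)$ rounds. These bounds can differ by a factor of order $K$, and each is attained by some class. In binary classification, the VC dimension gives the sample complexity of every class. Our goal is to determine whether contextual bandits have such a parameter and, where they do, to find it.

\subsection{Related work}

\paragraph{Worst-case bounds for general policy classes}
The rate $K\log|\Pi|/\epsilon^2$ follows from the regret bounds of \cite{auer,monster}, and \cite{beygelzimer} treats VC classes. The matching lower bounds, such as that of \cite{predictable}, construct one hard class of each size. The instance-dependent bounds of \cite{li} and the bounds in terms of the decision-estimation coefficient \cite{dec} use more of the structure of the problem. Both leave a gap that grows with the logarithm of the size of the class. For our question this gap is not a lower-order term, since $\log_2|\Pi|\ge g$.

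\paragraph{Dimensions for classification with bandit feedback}
The closest work is that of Hanneke, Meng, Moran and Shaeiri \cite{bds}. Answering a question of \cite{daniely}, they characterize realizable PAC classification with bandit feedback, for every class and up to logarithmic factors, by the bandit DS dimension. In that model exactly one action is rewarded in each context, and some policy always plays it. For agnostic problems with sparse rewards, \cite{erez} gives bounds that are tight for the worst class. To our knowledge, no class-by-class combinatorial characterization was known for general rewards. The impossibility result of \cite{undecidable} concerns structured classes of reward functions on infinite action sets, whereas ours concerns finite policy classes with unrestricted rewards.

\paragraph{Experimental design}
Exploration that ignores the observed rewards is studied in \cite{zanette} for linear rewards and in \cite{pacchiano} for realizable function classes. For linear bandits, Gaussian widths give design-based upper bounds \cite{katz}. Maiti, Xu and Jamieson \cite{maiti} show that such a width characterizes fixed designs, and that adaptivity can gain a polynomial factor. Those widths belong to a known, fixed set of measurements, while we treat an unknown context distribution. Like \cite{zanette,li}, we use a separate sample of contexts to construct the sampling distribution. Like \cite{li}, we bound the variance of an importance-weighted difference through the disagreement of the two policies.

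\subsection{Contributions}
\begin{enumerate}
\item We define the stacking dimension (Equation~\ref{eq:dim}). It gives lower bounds for evaluating all policies, for learning from logged data, and for learning under drifting rewards (Theorem~\ref{thm:lower}).
\item We give one algorithm that matches these bounds up to logarithmic factors for every class (Theorem~\ref{thm:upper}). It needs no knowledge of $\nu$, and its actions do not depend on the rewards. It can improve quadratically on the bound $Kg/\epsilon^2$.
\item For proper PAC learning, we show that every monotone parameter leaves a gap of order $K$ on some class, up to logarithmic factors (Theorem~\ref{thm:nonmonotone}). The stacking dimension gives the smallest monotone upper bound (Theorem~\ref{thm:her}).
\end{enumerate}

\section{Problem statement and main results}

An algorithm chooses $a_t$ from $x_t$, the earlier rounds, and its own randomness. It is \emph{oblivious} if this choice does not use the rewards, as when data are logged first and analyzed later. In a \emph{drifting} instance, $\nu$ is fixed but the reward distributions may depend on $t$ in any way that is fixed in advance. In that case $V$ denotes the average of the values over the $n$ rounds. Instances do not drift unless we say so.

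\begin{definition}\label{def:tasks}
Each of the following is the least even number $n$ of rounds in which some algorithm achieves the stated goal with probability at least $9/10$ on every instance.
\begin{itemize}
\item $\neval(\Pi,\epsilon)$: output $\widehat V$ with $\sup_{\pi\in\Pi}|\widehat V(\pi)-V(\pi)|\le\epsilon$.
\item $\nlog(\Pi,\epsilon)$: act obliviously, and output any $h:\X\to\A$ with $V(h)\ge\sup_\Pi V-\epsilon$.
\item $\ndrift(\Pi,\epsilon)$: on drifting instances, output any $h:\X\to\A$ with $V(h)\ge\sup_\Pi V-\epsilon$.
\item $\npac(\Pi,\epsilon)$: output $\widehat\pi\in\Pi$ with $V(\widehat\pi)\ge\sup_\Pi V-\epsilon$.
\end{itemize}
The \emph{hereditary} PAC complexity is $\nher(\Pi,\epsilon)=\sup_{\emptyset\ne\Pi'\subseteq\Pi}\npac(\Pi',\epsilon)$.
\end{definition}

\begin{definition}[Stack]
An \emph{$(N,d,m)$-stack} consists of a set $X$ of $m$ contexts and $N\ge1$ pairwise disjoint shattered sets $U_1,\dots,U_N\subseteq X\times\A$, each of size $d\ge1$. Its \emph{density} is $d/m$ and its \emph{weight} is $Nd^3/m^2$.
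\end{definition}

The sets in a stack may share contexts, but they may not share pairs. For $\theta\in[0,1]$, the stacking dimension at scale $\theta$ is
\begin{equation}\label{eq:dim}
D_\theta(\Pi):=\max\Big\{\frac{Nd^3}{m^2}\ :\ \Pi\text{ has an $(N,d,m)$-stack with }\frac dm\ge\theta\Big\},\qquad D:=D_0 .
\end{equation}
A shattered set is contained in a policy, so its contexts are distinct and $d\le m$. Disjointness gives $Nd\le Km$, so the weight is at most $Kd^2/m$. In particular, a stack of density below $1/K$ has weight below $g$. There are always a $(K,1,1)$-stack and a $(1,g,g)$-stack. It follows that the maximum exists and that
\[
\max\{K,g\}\le D_1\le D_\theta\le D=D_{1/K}\le Kg .
\]
The form of the weight has a simple explanation. If $\nu$ is uniform on $X$, then changing the rewards on one set $U_j$ by $\Delta\approx\epsilon m/d$ changes values by about $\epsilon$. Resolving all $Nd$ pairs to this precision takes $Nd/\Delta^2\approx Nd^3/(m^2\epsilon^2)$ rounds.

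\begin{theorem}[Lower bound]\label{thm:lower}
For every $\Pi$ and $0<\epsilon\le1/128$, each of $\neval$, $\nlog$ and $\ndrift$ is at least $2^{-15}D_{128\epsilon}/\epsilon^2$.
\end{theorem}

Throughout, $\ell:=\lceil C_0\ln(Kg/\epsilon)\rceil$, where $C_0$ is a sufficiently large absolute constant. Thus $\ell=O(\log(D/\epsilon))$. The letters $c$ and $C$ denote positive absolute constants.

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\Pi$ and $0<\epsilon\le1/4$, all five quantities in Definition~\ref{def:tasks} are at most
\[
4\,\ell^{11}\,D_{\epsilon/\ell^3}\big/\epsilon^2 .
\]
A single oblivious algorithm achieves this bound.
\end{theorem}

\begin{theorem}[Hereditary lower bound]\label{thm:her}
For every $\Pi$ and every $0<\epsilon\le1/4$ with $\ell^4\epsilon\le1$, we have $\nher\ge c\,D_{\ell^4\epsilon}/(\ell^{20}\epsilon^2)$.
\end{theorem}

These bounds match up to logarithmic factors in their value and in their scale. Because $D_\theta=D$ for $\theta\le1/K$, the scale disappears when $\epsilon$ is small.

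\begin{corollary}[Characterization]
If $\epsilon\le1/4$ and $\ell^4\epsilon\le1/K$, then $\neval$, $\nlog$, $\ndrift$ and $\nher$ all equal $D/\epsilon^2$ up to factors polylogarithmic in $D/\epsilon$.
\end{corollary}

Section~\ref{sec:alg} proves Theorem~\ref{thm:upper}. Appendix~\ref{app:lower} proves the lower bounds.

\subsection{Non-monotonicity of proper PAC learning}

One might hope to replace $\nher$ by $\npac$ in Theorem~\ref{thm:her}. This fails, and no other shattering dimension can do better.

\begin{definition}[Single-treatment class]
Let $q\ge2$ be a power of two, $\X=[q]$ and $\A=\{0,1,\dots,q\}$. Set $\Pi_q=\bigcup_{j=1}^q\{0,j\}^{\X}$. A policy chooses one treatment $j$ and the contexts that receive it.
\end{definition}

\begin{theorem}\label{thm:nonmonotone}
For $0<\epsilon\le1/128$ there is a subclass $\Pi'\subseteq\Pi_q$ such that
\[
\npac(\Pi_q,\epsilon)\le\frac{Cq\log^3q}{\epsilon^2}
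\qquad\text{and}\qquad
\npac(\Pi',\epsilon)\ge\frac{c\,q^2}{\epsilon^2\log^3q}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:nonmonotone}. Call a parameter $\phi(\Pi,\epsilon)$ \emph{monotone} if it cannot decrease when policies are added. Any dimension defined as the size of the largest configuration that a class realizes is monotone. If a monotone $\phi$ satisfies $\phi\le\npac\le\alpha\phi$ on all classes with at most $q+1$ actions, then Theorem~\ref{thm:nonmonotone} forces $\alpha\ge cq/\log^6q$. Up to logarithmic factors, this is no better than what $\phi=cg/\epsilon^2$ already achieves.

On the other hand, every monotone upper bound on $\npac$ is at least $\nher$, so Theorems~\ref{thm:upper} and~\ref{thm:her} identify the best one. The situation resembles that of discrepancy and hereditary discrepancy \cite{lsv}.

\subsection{Comparison to the graph dimension}

For the class of all maps on a finite $\X$ we have $D=Kg=|\A||\X|$. For two actions, $D$ is within a factor of two of the VC dimension. The next two examples show other behavior.

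\paragraph{Budgeted policies}
Let $\A=\{0,\dots,q\}$, $|\X|\ge q$, and $\Pi=\{\pi:\sum_x\pi(x)\le q\}$. Here $K=q+1$ and $g\ge q$, so $Kg>q^2$. In contrast, $D\le8q$.

To see this, take a shattered set of size $d$. Some policy contains it, so its actions sum to at most $q$. Some policy avoids it, so it has at most $q$ pairs with action $0$. Hence $d\le2q$, and at least $d/2$ of its pairs have action at most $2q/d$. In a stack this gives $Nd/2\le m(1+2q/d)$, so the weight is at most $2(d+2q)d/m\le8q$.

\paragraph{Stacks of low density are needed}
Let $\X=\mathbb F_q^3$, and let the actions be $0$ and the affine planes. A policy chooses a plane $P$, plays $P$ on an arbitrary subset of $P$, and plays $0$ elsewhere. The sets $\{(x,P):x\in P\}$ form a stack with $N\ge q^3$, $d=q^2$ and $m=q^3$, so $D\ge q^3$. In contrast, $D_1=O(q^2)$.

Indeed, in a stack of density one, each set has one pair at every context of $X$. The policy that keeps exactly the nonzero pairs of such a set plays a single plane $P$ on all of $X$. So $X\subseteq P$, and the set uses only the actions $0$ and $P$. At most two disjoint sets can do this for the same $P$. The weight is therefore at most $2|X|\cdot\#\{P:P\supseteq X\}\le2(q^2+q+1)$.

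\section{An optimal algorithm for every policy class}\label{sec:alg}

The algorithm constructs, for each $k$, a list of about $k$ actions in every context. Outside these lists, $\Pi$ will have metric entropy about $D/(kr)$ at every radius $r$. An action that first appears in a list of size $k$ is played with probability about $1/k$. A difference of policies at distance $r$ then has variance about $kr$ on such actions. The product of variance and entropy is about $D$ for all $k$ and $r$, and chaining completes the argument.

\subsection{Local stacks and notation}

We prove a stronger statement than Theorem~\ref{thm:upper}, which we need for Theorem~\ref{thm:her}.

\begin{definition}[Local stack]
A stack with union $U=U_1\cup\dots\cup U_N$ is \emph{$\Lambda$-local} if for each $j$ there is $\pi_j\in\Pi$ such that $U_j$ is shattered by $\{\pi\in\Pi:|(\pi\sd\pi_j)\cap U|\le\Lambda d\}$.
\end{definition}

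Fix $0<\epsilon\le1/4$. Let $\Lambda=20\ell^2$, and let $D_*=D_*(\epsilon)$ be the largest weight of a $\Lambda$-local stack of density at least $\epsilon/\ell^3$. The $(K,1,1)$-stack and the $(1,g,g)$-stack are $2$-local, so
\[
\max\{K,g\}\le D_*\le D_{\epsilon/\ell^3}\le Kg .
\]

Let $\Omega=\bigcup_{\pi\in\Pi}\pi$ and $\Omega_S=\Omega\cap(S\times\A)$. For $E\subseteq\Omega$, write $E_x=\{a:(x,a)\in E\}$ and $\mu(E)=\E_{x\sim\nu}|E_x|$. A set $L\subseteq\Omega$ defines the pseudometric
\[
\rho_L(\pi,\pi')=\mu\big((\pi\sd\pi')\setminus L\big)\le2 .
\]
All balls are closed and have their centers in $\Pi$.

For powers of two $k\in[1/4,K)$ and $r\in[\epsilon/\ell,1]$, set
\[
d=\Big\lceil\frac{D_*\ell^2}{kr}\Big\rceil,\qquad m=\frac{\ell^2d}{r},\qquad M=(2Km)^{d\log_2(2m)} .
\]
Since $D_*>k$, we have $d\le2D_*\ell^2/(kr)$ and $m\le8Kg\ell^6/\epsilon^2$. Thus $\ln(2Km)\le\ell/20$ when $C_0$ is large. Consequently
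\begin{equation}\label{eq:params}
\frac dm\ge\frac{\epsilon}{\ell^3},\qquad \frac{D_*m}{d^2}\le k,\qquad \Lambda d=20mr,\qquad 64\ln(3M)\le mr\le\frac{2D_*\ell^4}{kr}.
\end{equation}
The next two lemmas use these parameters and a fixed set $L\subseteq\Omega$ of pairs that are already listed.

\subsection{Lists for a finite set of contexts}

On a finite set of contexts we can remove shattered sets greedily. Setting aside a few coordinates so that few patterns remain is also the strategy used in code sparsification \cite{bg}.

\begin{lemma}\label{lem:peel}
For every set $S$ of at most $m$ contexts there is a set $B(S)\subseteq\Omega_S\setminus L$ with the following properties.
\begin{enumerate}
\item $|B(S)_x|\le2k$ for every $x$.
\item For every $\pi_0\in\Pi$, the family $\mathcal F(\pi_0)=\{\pi\in\Pi:|(\pi\sd\pi_0)\cap(\Omega_S\setminus L)|\le\Lambda d\}$ has at most $M$ distinct traces on $\Omega_S\setminus(L\cup B(S))$.
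\end{enumerate}
\end{lemma}

\begin{proof}
Put $S_1=S$. Given $S_i\neq\emptyset$, choose a maximal collection of disjoint $d$-element subsets of $\Omega_{S_i}\setminus L$, each shattered by some family $\mathcal F(\pi_0)$. Let $B_i$ be their union. If the collection is nonempty, it is a $\Lambda$-local stack on $S_i$ of density at least $d/m$. Its weight is then at most $D_*$, so by \eqref{eq:params}
\[
|B_i|\le D_*|S_i|^2/d^2\le k|S_i| .
\]
Let $S_{i+1}=\{x\in S_i:|(B_i)_x|>2k\}$. Then $|S_{i+1}|\le|S_i|/2$, so at most $\log_2(2m)$ of the sets $S_i$ are nonempty.

Define $B(S)$ to agree with $B_i$ on the contexts in $S_i\setminus S_{i+1}$. This gives the first property. By maximality, $\mathcal F(\pi_0)$ shatters no $d$-element subset of $\Omega_{S_i\setminus S_{i+1}}\setminus(L\cup B(S))$. That set has at most $Km$ elements, so the Sauer--Shelah lemma bounds the number of traces on it by $(2Km)^d$. Multiplying over $i$ gives the second property.
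\end{proof}

We fix one choice of $B(S)$ for each set $S$. This choice does not depend on $\nu$.

\subsection{Lists for an unknown context distribution}

To define a list at a new context $x$, we add $x$ to a sample and apply Lemma~\ref{lem:peel}. This leave-one-out construction is familiar from list learning \cite{brukhim}. Let $S^1,\dots,S^\ell$ be independent samples of $m-1$ contexts from $\nu$, viewed as sets, and put
\begin{equation}\label{eq:update}
L'=L\cup\big\{(x,a):(x,a)\in B(S^i\cup\{x\})\text{ for some }i\le\ell\big\}.
\end{equation}
This adds at most $2k\ell$ actions in each context. The analysis below is a localized form of Dudley's packing argument \cite{dudley}.

\begin{lemma}\label{lem:halve}
With probability at least $1-(2K/r)e^{-\ell/200}$, every $\rho_L$-ball of radius $2r$ is covered by at most $2M$ $\rho_{L'}$-balls of radius $r$.
\end{lemma}

\begin{proof}
Let $\tau(x,a)=\PP[(x,a)\in B(S^1\cup\{x\})]$ and $H=\{(x,a):\tau(x,a)\ge1/200\}$. Since $\mu(\Omega)\le K$, we have $\E\,\mu(H\setminus L')\le Ke^{-\ell/200}$. With the stated probability, therefore, $\mu(H\setminus L')\le r/2$, and then $\rho_{L'}\le\rho_{L\cup H}+r/2$.

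Fix $\pi_0\in\Pi$. Let $P$ be a subset of the $\rho_L$-ball of radius $2r$ about $\pi_0$ whose members are more than $r/2$ apart in $\rho_{L\cup H}$. A maximal such set is a cover, so it suffices to show $|P|\le2M$. Suppose otherwise, and shrink $P$ so that $2M<|P|\le3M$.

Draw $x_1,\dots,x_m$ independently from $\nu$. Let $S$ be the set of these contexts and $\widehat\mu(E)=\frac1m\sum_i|E_{x_i}|$. For $\pi\in P$ write $E^\pi=(\pi\sd\pi_0)\setminus L$. Then $\E\,\widehat\mu(E^\pi)\le2r$. Conditioning on $x_i$ in the $i$th term of $\widehat\mu$ also gives
\[
\E\,\widehat\mu\big((E^\pi\setminus H)\cap B(S)\big)=\sum_{(x,a)\in E^\pi\setminus H}\nu(x)\,\tau(x,a)\le\frac r{100}.
\]
Call $\pi$ \emph{typical} if $\widehat\mu(E^\pi)\le20r$ and $\widehat\mu((E^\pi\setminus H)\cap B(S))\le r/10$. By Markov's inequality, each $\pi$ is atypical with probability at most $1/5$. Hence at least half of $P$ is typical with probability at least $3/5$.

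For distinct $\pi,\pi'\in P$, the quantity $\widehat\mu((\pi\sd\pi')\setminus(L\cup H))$ is an average of $m$ independent variables in $[0,2]$ with mean above $r/2$. By the Chernoff bound it is at most $r/4$ with probability at most $e^{-mr/32}\le(3M)^{-2}$. So with probability at least $1/2$ it exceeds $r/4$ for all pairs. Fix a sample for which both events hold.

For two typical policies, the part of $(\pi\sd\pi')\setminus(L\cup H)$ that lies in $B(S)$ has $\widehat\mu$-measure at most $r/5<r/4$. The two policies therefore have different traces on $\Omega_S\setminus(L\cup B(S))$. Every typical policy belongs to $\mathcal F(\pi_0)$, because $|E^\pi\cap\Omega_S|\le20mr=\Lambda d$. Lemma~\ref{lem:peel} now gives $|P|/2\le M$, a contradiction.
\end{proof}

\subsection{The sampling distribution and the estimator}

Fix an accuracy $\eta\in[\epsilon,1]$. Let $r_0$ be the power of two in $[\eta/\ell,2\eta/\ell)$. Let $\mathcal R=\{1,1/2,\dots,r_0\}$, and let $\mathcal K$ be the set of powers of two in $[1/4,K)$. Both sets have at most $\ell/100$ elements.

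\medskip
\noindent\textbf{Algorithm 1 (Layered logging).}
\begin{enumerate}
\item \emph{Lists.} For each $k\in\mathcal K$, start from $L=\emptyset$ and apply \eqref{eq:update} for $r=1,1/2,\dots,r_0$ in turn, with fresh contexts each time. Call the result $L^k$. For the least power of two $k\ge K$, put $L^k=\Omega$.
\item \emph{Layers.} For $k\in\mathcal K$ let $R^k=L^{2k}\setminus\bigcup_{k'\le k}L^{k'}$ and $\rho_k(\pi,\pi')=\mu((\pi\sd\pi')\cap R^k)$.
\item \emph{Representatives.} Let $\widehat\rho_k$ be the empirical version of $\rho_k$ on $n'=\lceil g\ell^4/\eta^2\rceil$ fresh contexts. Let $P_k\subseteq\Pi$ be a maximal set whose members are more than $3r_0$ apart in $\widehat\rho_k$. For $\pi\in\Pi$, let $\pi^k$ be a $\widehat\rho_k$-nearest member of $P_k$.
\item \emph{Logging.} In each of $n$ further rounds, draw $k$ uniformly from $\mathcal K$ and play a uniform action of $R^k_{x_t}$, or a fixed action if this set is empty. Let $p(a\mid x)$ be the resulting probability of playing $a$ in context $x$.
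\item \emph{Estimate.} Output $\widehat V(\pi)=\sum_{k\in\mathcal K}\widehat V_k(\pi^k)$, where
\[
\widehat V_k(\pi)=\frac1n\sum_{t=1}^n\frac{y_t\,\1\{(x_t,a_t)\in\pi\cap R^k\}}{p(a_t\mid x_t)} .
\]
\end{enumerate}

\begin{proposition}\label{prop:epoch}
Steps 1--3 use at most $D_*\ell^{11}/\eta^2$ contexts and no rewards. Suppose $n\ge D_*\ell^{11}/\eta^2$, and let $V$ be the average value over the $n$ rounds of Step 4, during which the rewards may drift. Then $\sup_{\pi\in\Pi}|\widehat V(\pi)-V(\pi)|\le\eta/10$ with probability at least $1-1/\ell$.
\end{proposition}

\begin{proof}
By \eqref{eq:params}, the number of contexts used is at most
\[
n'+\ell\sum_{k\in\mathcal K}\sum_{r\in\mathcal R}\frac{2D_*\ell^4}{kr^2}\le\frac{CD_*\ell^7}{\eta^2}\le\frac{D_*\ell^{11}}{\eta^2}.
\]

\emph{Layers.} The first property in Lemma~\ref{lem:peel} gives $L^{1/4}=\emptyset$, so the layers $R^k$ partition $\Omega$. For $k\in\mathcal K$ we have $|L^k_x|\le2k\ell|\mathcal R|\le k\ell^2/50$, and we always have $|\Omega_x|\le K$. Hence $|R^k_x|\le k\ell^2$, and
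\begin{equation}\label{eq:prob}
1/p(a\mid x)\le k\ell^3\qquad\text{for all }(x,a)\in R^k .
\end{equation}

\emph{Covers.} All applications of Lemma~\ref{lem:halve} succeed except with probability at most $\ell^2(2K\ell/\epsilon)e^{-\ell/200}\le1/(3\ell)$. Assume that they do. Initially $\Pi$ is one ball of radius $2$. The step at radius $r$ multiplies the number of balls by at most $2M$, and $\ln(2M)\le D_*\ell^4/(32kr)$ by \eqref{eq:params}. Later steps enlarge $L$ and so only decrease distances. Also $\rho_k\le\rho_{L^k}$. Summing a geometric series, for each $r\in\mathcal R$ the class $\Pi$ has an $r$-cover $\mathcal C_{k,r}$ in $\rho_k$ with
\[
\ln|\mathcal C_{k,r}|\le\beta_{k,r}/16,\qquad\text{where}\quad\beta_{k,r}:=D_*\ell^4/(kr)\ge\ell^4 .
\]

\emph{Representatives.} The functions $x\mapsto|((\pi\sd\pi')\cap R^k)_x|$ take values in $[0,2]$. By the Sauer--Shelah lemma they have at most $(Kn'+1)^{2g}$ restrictions to any $n'$ contexts. Symmetrization and the maximal inequality for finite classes \cite{blm} give
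\[
\E\sup_{\pi,\pi'}|\widehat\rho_k-\rho_k|\le C\sqrt{g\ln(Kn'+1)/n'}\le C\eta\,\ell^{-3/2}\le r_0/2 .
\]
By McDiarmid's inequality, $\sup|\widehat\rho_k-\rho_k|\le r_0$ for all $k$, except with probability at most $\ell e^{-n'r_0^2/8}\le1/(3\ell)$. Assume this as well. Then $\rho_k(\pi,\pi^k)\le4r_0$. The members of $P_k$ are more than $2r_0$ apart in $\rho_k$, so $|P_k|\le|\mathcal C_{k,r_0}|$.

\emph{Chaining.} Condition on Steps 1--3. Let $\bar f$ be the mean reward function averaged over the $n$ rounds, and let $V_k(\pi)=\sum_{(x,a)\in\pi\cap R^k}\nu(x)\bar f(x,a)$. Then $V=\sum_kV_k$, $\E\widehat V_k=V_k$, and $|V_k(\pi)-V_k(\pi')|\le\rho_k(\pi,\pi')$.

For $\pi\in P_k$, let $\pi_{(r)}$ be a nearest member of $\mathcal C_{k,r}$, and consider the chain
\[
\emptyset,\ \pi_{(1)},\ \pi_{(1/2)},\ \dots,\ \pi_{(r_0)},\ \pi ,
\]
where $\widehat V_k(\emptyset)=V_k(\emptyset)=0$. Give scale $r$ to the link that ends in $\pi_{(r)}$, and scale $r_0$ to the last link. A link of scale $r$ has $\rho_k$-length at most $3r$. As $\pi$ varies, there are at most $2e^{\beta_{k,r}/8}$ links of scale $r$.

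The increment of $\widehat V_k$ along such a link is an average of $n$ independent variables. By \eqref{eq:prob}, each has absolute value at most $k\ell^3$ and second moment at most $3rk\ell^3$. By Bernstein's inequality, except with probability $2e^{-\beta_{k,r}}$, the increment differs from its mean by at most
\[
\sqrt{\frac{6rk\ell^3\beta_{k,r}}{n}}+\frac{2k\ell^3\beta_{k,r}}{n}
=\sqrt{\frac{6D_*\ell^7}{n}}+\frac{2D_*\ell^7}{rn}\le\frac{3\eta}{\ell^2}.
\]
This holds for all links and all $k$, except with probability at most $4\ell^2e^{-7\ell^4/8}\le1/(3\ell)$. On that event, every $\pi\in\Pi$ satisfies
\[
|\widehat V(\pi)-V(\pi)|\le|\mathcal K|\Big(4r_0+(|\mathcal R|+1)\frac{3\eta}{\ell^2}\Big)\le\frac\eta{10}. \qedhere
\]
\end{proof}

When rewards drift, we cannot discard a long initial phase. We therefore run Algorithm 1 on epochs of doubling length.

\begin{theorem}\label{thm:local}
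There is an oblivious algorithm that uses an even number $n\le4\ell^{11}D_*/\epsilon^2$ of rounds and has the following guarantee. On every instance, drifting or not, $\sup_{\pi\in\Pi}|\widehat V(\pi)-V(\pi)|\le\epsilon/2$ with probability at least $9/10$.
\end{theorem}

\begin{proof}
Let $n$ be the least power of two with $n\ge2\ell^{11}D_*/\epsilon^2$. Let $I$ be the least integer with $2^{-I-1}\le\epsilon/4$. For $0\le i\le I$, epoch $i$ consists of the rounds in $(n2^{-i-1},n2^{-i}]$. Put $\eta_i=2^{i/2}\epsilon$, which is at most $2\sqrt\epsilon\le1$.

Epoch $i$ has at least $D_*\ell^{11}/\eta_i^2$ rounds and is preceded by equally many. Run Algorithm 1 on it with accuracy $\eta_i$, using the preceding contexts for Steps 1--3. Play a fixed action in the first $n2^{-I-1}$ rounds. Output the sum of the estimates, with weight $2^{-i-1}$ on epoch $i$.

By Proposition~\ref{prop:epoch}, with probability at least $1-(I+1)/\ell\ge9/10$, the error is at most
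\[
2^{-I-1}+\sum_{i\ge0}2^{-i-1}\frac{\eta_i}{10}\le\frac\epsilon4+\frac{\epsilon}{20}\sum_{i\ge0}2^{-i/2}<\frac\epsilon2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $D_*\le D_{\epsilon/\ell^3}$. The estimate $\widehat V$ takes finitely many values, so it has a maximizer in every nonempty subclass. On the event of Theorem~\ref{thm:local}, that maximizer is $\epsilon$-optimal in the subclass.
\end{proof}

\section{Conclusion}

The stacking dimension determines, for every policy class, the cost of evaluating all policies, of learning from logged data, of learning under drift, and of properly learning every subclass. For proper learning of the class alone, no monotone parameter can do the same.

Our results leave open the case of a learner that is both adaptive and improper and faces rewards that do not drift. There Theorem~\ref{thm:upper} still applies, but Theorem~\ref{thm:nonmonotone} shows that it is not always tight. We also do not characterize cumulative regret. Finally, we make no claim of computational efficiency, and we have not tried to optimize the powers of $\ell$.

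\begin{thebibliography}{99}\small
\bibitem{abbasi} Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek, M. Valko. Best of both worlds: Stochastic \& adversarial best-arm identification. COLT, 2018.
\bibitem{predictable} A. Agarwal, M. Dud\'ik, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
\bibitem{monster} A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
\bibitem{bhr} E. Ben-Sasson, P. Harsha, S. Raskhodnikova. Some 3CNF properties are hard to test. SIAM J. Comput., 2005.
\bibitem{beygelzimer} A. Beygelzimer, J. Langford, L. Li, L. Reyzin, R. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS, 2011.
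\bibitem{blm} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{bg} J. Brakensiek, V. Guruswami. Redundancy is all you need. STOC, 2025.
\bibitem{brukhim} N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. FOCS, 2022.
\bibitem{daniely} A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. JMLR, 2015.
\bibitem{dudley} R. Dudley. Central limit theorems for empirical measures. Ann. Probab., 1978.
\bibitem{erez} L. Erez, F. Chen, A. Cohen, T. Koren, Y. Mansour, S. Moran, A. Rakhlin. The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645, 2026.
\bibitem{dec} D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem{giles} M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
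\bibitem{bds} S. Hanneke, Q. Meng, S. Moran, A. Shaeiri. PAC learning with bandit feedback: Sharp sample complexity in the realizable setting. arXiv:2605.25678, 2026.
\bibitem{undecidable} S. Hanneke, L. Yang. Bandit learnability can be undecidable. COLT, 2023.
\bibitem{katz} J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. NeurIPS, 2020.
\bibitem{li} Z. Li, L. Ratliff, H. Nassif, K. Jamieson, L. Jain. Instance-optimal PAC algorithms for contextual bandits. NeurIPS, 2022.
\bibitem{lsv} L. Lov\'asz, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. European J. Combin., 1986.
\bibitem{maiti} A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
\bibitem{natarajan} B. Natarajan. On learning sets and functions. Machine Learning, 1989.
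\bibitem{pacchiano} A. Pacchiano, J. Lee, E. Brunskill. Experiment planning with function approximation. NeurIPS, 2023.
\bibitem{zanette} A. Zanette, K. Dong, J. Lee, E. Brunskill. Design of experiments for stochastic contextual linear bandits. NeurIPS, 2021.
\end{thebibliography}

\appendix

\section{Proofs of the lower bounds}\label{app:lower}

Fix an $(N,d,m)$-stack on $X$ with union $U$, weight $w$, and density at least $128\epsilon$. Let $\nu$ be uniform on $X$ and put $\Delta=32\epsilon m/d\le1/4$. For $s\in\{-1,0,1\}^U$, \emph{instance $s$} has Bernoulli rewards with mean $\frac12+\Delta s_u$ at $u\in U$ and mean $\frac12$ at all other pairs. For every map $h:\X\to\A$,
\begin{equation}\label{eq:value}
V_s(h)=\frac12+\frac{32\epsilon}{d}\sum_{u\in h\cap U}s_u .
\end{equation}
We will use the facts
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\mathrm{Ber}(\tfrac12\pm\Delta)\,\|\,\mathrm{Ber}(\tfrac12\mp\Delta)\big)\le16\Delta^2,
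\qquad
\frac{Nd}{\Delta^2}=\frac{w}{2^{10}\epsilon^2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Assouad's method. Suppose $s_u$ is a uniform sign that is independent of the other parameters of the instance. Let $T_u$ count the plays of $u$ in rounds where its reward depends on $s_u$. Let $\widehat s_u$ be any guess computed from the run of the algorithm and the other parameters. The chain rule for relative entropy, Pinsker's inequality and Jensen's inequality give
\[
\PP(\widehat s_u\ne s_u)\ge\tfrac12\Big(1-\sqrt{8\Delta^2\,\E T_u}\Big).
\]
For each task, we turn a successful $n$-round algorithm into a collection of guesses with two properties. The average error probability is at most $\frac1{16}+\frac1{10}<\frac14$, and the average of $\E T_u$ is at most $n/(Nd)$. By concavity this forces $8\Delta^2n/(Nd)\ge1/4$. By \eqref{eq:kl} we get $n\ge2^{-15}w/\epsilon^2$, as claimed.

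\paragraph{Evaluation}
Draw $s$ uniformly from $\{\pm1\}^U$. Clearly $\sum_{u\in U}\E T_u\le n$. For each $j$, let $\widehat s|_{U_j}$ be the first sign vector, in a fixed order, which together with $s|_{U\setminus U_j}$ makes $\widehat V$ uniformly $\epsilon$-accurate. If there is none, use a fixed vector. This rule does not read $s|_{U_j}$.

When the algorithm succeeds, \eqref{eq:value} gives $|\sum_{u\in\pi\cap U_j}(s_u-\widehat s_u)|\le d/16$ for all $\pi\in\Pi$. Since $U_j$ is shattered, we may take $\pi\cap U_j$ to be the set where $s_u>\widehat s_u$, and then the set where $s_u<\widehat s_u$. So at most $d/16$ of the guesses in $U_j$ are wrong.

\paragraph{Logged data}
For an oblivious algorithm, $\E T_u$ does not depend on the rewards. Choose $j$ with $\sum_{u\in U_j}\E T_u\le n/N$. Let $s$ consist of uniform signs on $U_j$ and zeros elsewhere. For $u\in U_j$, guess $\widehat s_u=1$ if $u$ belongs to the output $h$, and $\widehat s_u=-1$ otherwise. Since $U_j$ is shattered, \eqref{eq:value} gives
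\[
\sup_\Pi V_s-V_s(h)=\frac{32\epsilon}{d}\,\#\{u\in U_j:\widehat s_u\ne s_u\}.
\]
When the algorithm succeeds, at most $d/32$ of these guesses are wrong.

\paragraph{Drifting rewards}
We use a two-phase adversary, as in adversarial best-arm identification \cite{abbasi}. Draw $s\in\{\pm1\}^U$ and $J\in[N]$ uniformly and independently. In the first $n/2$ rounds use instance $s$. In the last $n/2$ rounds use the instance that equals $-s$ outside $U_J$ and $0$ on $U_J$. On average over time, the mean reward is $\frac12+\frac\Delta2s_u$ on $U_J$ and $\frac12$ elsewhere.

Guess the signs on $U_J$ from $h$ as in the previous case. When the algorithm succeeds, at most $d/16$ guesses are wrong. These signs affect only the first $n/2$ rounds, which are independent of $J$. Averaged over $J$ and $u\in U_J$, the value of $\E T_u$ is therefore at most $n/(Nd)$. \qed

\subsection{A hard subclass from a local stack}

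We keep only those policies whose traces form a code, and we hide one codeword among uniformly random signs. Limited independence prevents the algorithm from locating the codeword, as in lower bounds for property testing \cite{bhr}. Locality ensures that the other signs do not overwhelm its contribution to the value.

\begin{proposition}\label{prop:subclass}
Suppose the stack is $\Lambda$-local for some $\Lambda\ge1$, and let $\lambda=\Lambda\ln(4Nd)$. Then some $\Pi'\subseteq\Pi$ has $\npac(\Pi',\epsilon)\ge c\,w/(\lambda^3\epsilon^2)$.
\end{proposition}

\begin{proof}
Let $C_1$ be a large absolute constant.

\emph{The case $d^2/m<C_1\lambda$.} Here $w\le Kd^2/m\le C_1K\lambda$, and the usual bound for $K$ arms suffices. Take $K$ policies that differ at one context, and put all of $\nu$ on that context. Compare the instance in which all rewards are $\mathrm{Ber}(\frac12)$ with the $K$ instances in which one of these actions has mean $\frac12+2\epsilon$. Pinsker's inequality, averaged over the $K$ alternatives, gives $\frac9{10}\le\frac1K+\sqrt{8\epsilon^2n/K}$. Hence $n\ge K/(50\epsilon^2)$.

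From now on, assume $d\ge d^2/m\ge C_1\lambda$.

\emph{The subclass.} Put $\kappa=\lfloor2d/(C_1\lambda)\rfloor$, so that $\max\{2,d/(C_1\lambda)\}\le\kappa\le d/16$. Let $b\in\{\pm1\}^d$ be a vector of $2\kappa$-wise independent uniform signs whose support $\mathcal B$ has size at most $(2d)^{2\kappa}$. To obtain one, evaluate a random polynomial of degree below $2\kappa$ at $d$ points of the field of order $2^{\lceil\log_2d\rceil}$, and keep one bit of each value.

Identify each $U_j$ with $[d]$, and let $\pi_j$ be the policies in the definition of locality. For $j\in[N]$ and $b'\in\mathcal B$, choose $\pi_{j,b'}\in\Pi$ with
\[
\pi_{j,b'}\cap U_j=\{u:b'_u=1\},\qquad|(\pi_{j,b'}\sd\pi_j)\cap U|\le\Lambda d .
\]
Let $\Pi'$ consist of these policies. Note that $\ln(N|\mathcal B|)\le2\kappa\ln(4Nd)\le4d/(C_1\Lambda)$.

Under $\PP_0$, let $J\in[N]$ and $s\in\{\pm1\}^U$ be independent and uniform. Under $\PP_1$, replace $s|_{U_J}$ by an independent draw of $b$. Run an $n$-round proper PAC algorithm for $\Pi'$ on instance $s$, and consider the event
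\[
\mathcal E=\Big\{\sum_{u\in\widehat\pi\cap U_J}s_u\ge d/8\Big\}.
\]

\emph{A correct algorithm makes $\mathcal E$ likely.} Let $Z(\pi)$ be the sum of $s_u$ over $u\in\pi\cap(U\setminus U_J)$. Given $J$, each $Z(\pi_j)$ is a sum of at most $m$ independent signs. Each $Z(\pi_{j,b'})-Z(\pi_j)$ is a sum of at most $\Lambda d$ independent signs. By Hoeffding's inequality, all these sums have absolute value at most $d/32$, except with probability at most
\[
2Ne^{-d^2/(2048m)}+2N|\mathcal B|\,e^{-d/(2048\Lambda)}\le1/100 .
\]
In that case $|Z|\le d/16$ on $\Pi'$. By Chebyshev's inequality, $b$ has at least $d/3$ positive entries except with probability $9/d$. Suppose both events hold and $\widehat\pi$ is $\epsilon$-optimal. Comparing $\widehat\pi$ with $\pi_{J,b}$ in \eqref{eq:value} gives
\[
\sum_{u\in\widehat\pi\cap U_J}s_u\ge\frac d3-\frac d{16}-\frac d{32}-\frac d{16}\ge\frac d8 .
\]
Hence $\PP_1(\mathcal E)\ge4/5$.

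\emph{Simulating the rewards from few signs.} Put $\gamma=\kappa/(4d)$ and $T=\lfloor\gamma^2/(8\Delta^2)\rfloor$. By \eqref{eq:kl} and Pinsker's inequality, the laws $Q_\pm=\mathrm{Ber}(\frac12\pm\Delta)^{\otimes T}$ are within $\gamma$ in total variation. So $Q_\pm=(1-\gamma)Q+\gamma Q'_\pm$ for some probability measures $Q$ and $Q'_\pm$.

For each $u\in U$ independently, generate its first $T$ rewards as follows. With probability $1-\gamma$, draw them from $Q$. Otherwise, read $s_u$ and draw them from $Q'_{s_u}$. If $u$ is played more than $T$ times, read $s_u$ and draw the further rewards from the true law. For every $s$, this reproduces the run exactly. The algorithm has thus become a randomized decision tree that reads at most $\gamma Nd+n/(T+1)$ signs in expectation.

\emph{A short run makes $\mathcal E$ unlikely.} Suppose $n\le N\kappa(T+1)/4$. Under $\PP_0$ the index $J$ is independent of the run, so the expected number of signs read in $U_J$ is at most $\kappa/2$. Let $\mathcal G$ be the event that at most $\kappa$ of them are read. Then $\PP_0(\mathcal G)\ge1/2$.

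Fix $J$ and the randomness of the tree. A leaf that reads at most $\kappa$ signs of $U_J$ has the same probability under $\PP_0$ and $\PP_1$. Therefore $\PP_1(\mathcal G)\ge1/2$. Given such a leaf, $\widehat\pi$ is fixed, and under $\PP_1$ the unread signs of $U_J$ are uniform and pairwise independent, since $\kappa+2\le2\kappa$. The read signs contribute at most $\kappa\le d/16$ to the sum in $\mathcal E$. By Chebyshev's inequality, $\mathcal E$ has conditional probability at most $256/d$. So $\PP_1(\mathcal E)\le\frac12+\frac{256}d<\frac45$, a contradiction.

We conclude that
\[
n>\frac{N\kappa(T+1)}4\ge\frac{N\kappa\gamma^2}{32\Delta^2}=\frac{(\kappa/d)^3}{512}\cdot\frac{Nd}{\Delta^2}\ge\frac{c\,w}{\lambda^3\epsilon^2}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:her}}

The upper bound of Theorem~\ref{thm:local} uses only local stacks, while the lower bound of Theorem~\ref{thm:lower} uses all stacks. Comparing the two produces a local stack of large weight.

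Let $\epsilon'=\ell^4\epsilon/128\in[\epsilon,1/128]$, and let $\ell'\le\ell$ be the value of $\ell$ at accuracy $\epsilon'$. The two theorems give
\[
2^{-15}D_{\ell^4\epsilon}\le(\epsilon')^2\,\neval(\Pi,\epsilon')\le4\ell^{11}D_*(\epsilon').
\]
So there is a $20\ell^2$-local stack of weight at least $2^{-17}\ell^{-11}D_{\ell^4\epsilon}$. Its density is at least $\epsilon'/(\ell')^3\ge\ell\epsilon/128\ge128\epsilon$. It satisfies $4Nd\le4Km\le Kg/\epsilon$, and hence $\ln(4Nd)\le\ell$. Proposition~\ref{prop:subclass} applies with $\lambda\le20\ell^3$ and gives the result. \qed

\section{Proof of Theorem~\ref{thm:nonmonotone}}\label{app:nonmonotone}

The sets $U_j=\X\times\{j\}$ for $j\in[q]$ form a $(q,q,q)$-stack of $\Pi_q$. It is $1$-local, with every $\pi_j$ equal to the all-zero policy $\mathbf 0$. Proposition~\ref{prop:subclass} gives the lower bound.

For the upper bound, we first estimate the best value of each treatment, and then learn where to apply only the winner. The same two-step plan is used for linear bandits in \cite{maiti}. We carry out the first step by multilevel Monte Carlo \cite{giles}.

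Let $z_{xj}=\nu(x)(f(x,j)-f(x,0))$ and $W_j=\sum_xz_{xj}^+$, where $z^+=\max\{z,0\}$. The best value in $\{0,j\}^{\X}$ is $V(\mathbf 0)+W_j$.

\paragraph{Blocks}
A \emph{block of length $T$} assigns a treatment $j(x)$ to each context. It consists of two halves, each with an independent $\mathrm{Poisson}(T/2)$ number of rounds. In context $x$ we play $j(x)$ or $0$ with equal probability, and record $2y_t$ or $-2y_t$ respectively. Let $Z_x$ be the sum of the records at $x$, divided by $T$. Let $Z'_x$ be the sum over the first half, divided by $T/2$.

By Poisson thinning, the data at different contexts are independent, and
\[
\E Z_x=z_{xj(x)},\qquad\E(Z_x-Z'_x)^2=\mathrm{Var}(Z_x)\le4\nu(x)/T .
\]
Moreover, $Z'_x$ has the law of $Z_x$ in a block of length $T/2$.

\paragraph{Estimating every $W_j$}
Let $I=\log_2q$ and $n_0=\lceil C(I+1)/\epsilon^2\rceil$ with $C$ large. At level $i=0,\dots,I$, run $q2^{-i}$ blocks of length $2^in_0$. Independently for each context, choose a uniformly random sequence of $q2^{-i}$ distinct treatments, one for each block. Thus $j$ is assigned to $x$ at level $i$ with probability $2^{-i}$. If it is not assigned, put $Y_{ixj}=0$. Otherwise, use the corresponding block to put
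\[
Y_{0xj}=Z_x^+,\qquad Y_{ixj}=2^i\big(Z_x^+-(Z'_x)^+\big)\quad(i\ge1).
\]
Let $\widehat W_j=\sum_{i,x}Y_{ixj}$. For fixed $j$, the terms of this sum are independent. The map $z\mapsto z^+$ is $1$-Lipschitz, so each term has variance at most $4\nu(x)/n_0$. Hence $\mathrm{Var}(\widehat W_j)\le4(I+1)/n_0$.

The means telescope in $i$ to $\sum_x\E Z_x^+$, computed for a block of length $qn_0$ that assigns $j$ everywhere. For such a block, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bias}
\sum_x\E|Z_x-z_{xj}|\le\sum_x2\sqrt{\frac{\nu(x)}{qn_0}}\le\frac2{\sqrt{n_0}} .
\end{equation}
So the bias of $\widehat W_j$ is at most $2/\sqrt{n_0}$. By Chebyshev's inequality, $|\widehat W_j-W_j|\le\epsilon/4$ with probability at least $3/4$. Taking medians over $O(\log q)$ independent repetitions makes all $q$ estimates accurate to $\epsilon/4$ with probability at least $0.99$. Their maximizer $\widehat\jmath$ then satisfies $W_{\widehat\jmath}\ge\max_jW_j-\epsilon/2$.

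\paragraph{Choosing the contexts}
Run one more block of length $qn_0$ that assigns $\widehat\jmath$ everywhere. Output the policy that plays $\widehat\jmath$ where $Z_x>0$ and plays $0$ elsewhere. Its value falls short of $V(\mathbf 0)+W_{\widehat\jmath}$ by at most $\sum_x|Z_x-z_{x\widehat\jmath}|$. By \eqref{eq:bias} and Markov's inequality, this is at most $\epsilon/2$ with probability at least $0.99$.

The expected number of rounds is $O(\log q)\cdot(I+1)qn_0=O(q\log^3q/\epsilon^2)$. Stopping at $100$ times this number adds at most $0.01$ to the failure probability. \qed

\end{document}
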